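# The Exact Load-Memory Tradeoff of Cache-Aided Polynomial Function Retrieval with Low-Degree Codes over Large Prime Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wan, Sun, Ji, Tuninetti and Caire showed that, under uncoded placement, cache-aided retrieval of scalar linear functions costs no more than retrieval of files. They left open non-linear demands, vector demands, and coded placement. This paper treats the three together. Each of $K$ users requests $L$ polynomials, of arbitrarily large degree, applied symbol by symbol to $N$ files. The field has prime order $q$, which grows after the number of symbols per file is fixed. Placement and delivery may be any piecewise polynomial maps with degree and number of pieces $q^{o(1)}$, and decoding is unrestricted. For this class of codes we determine the optimal worst-case load for all $K,N,L$ and all cache sizes. For $L=1$ and $N\ne K$, the original Maddah-Ali–Niesen tradeoff is exactly optimal, so coded placement gains nothing. For $L=1$ and $N=K$, one coded corner point is added. Within the class, non-linear demands therefore cost strictly more than linear ones when $K\ge N+2\ge4$ and the caches are small. The converse differentiates a code with respect to the demanded functions. It also holds for smooth codes over the reals.

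**Index Terms.** Coded caching; coded placement; non-linear function retrieval; converse bounds.

## I. Introduction

In the shared-link model of Maddah-Ali and Niesen (MAN) [1], a server holds $N$ files and serves $K$ users, each with a cache of $M$ files. The caches are filled before the demands are known. The server then broadcasts one message, whose length in files is the load. When users request files and the placement is uncoded, the optimal worst-case load is known [2], [3]. It is attained by the scheme of Yu, Maddah-Ali and Avestimehr (YMA), which removes redundant MAN messages. Coded placement can do better [1], [5]–[7], by a factor of at most about two [4]. To our knowledge, the exact tradeoff with coded placement is known only in special regimes.

Wan, Sun, Ji, Tuninetti and Caire [8] let each user request a scalar linear function of the files, as a first step towards general functions. They proved that the YMA load remains achievable, and listed non-linear functions, vector functions and coded placement as open directions. Later work treated general linear functions [9] and matrix products [10]. In the related computation broadcast problem the side information is given rather than designed [11]–[13]. There, Sun and Jafar [11] showed that entropies alone do not determine the cost of non-linear demands.

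This paper asks for the optimal load when users may request arbitrary polynomials of the files and the placement may be coded and non-linear. There are two obstacles. First, the converses in [2], [3] sort the library symbols by the set of users that cache them, which has no meaning for coded caches. Second, any number of functions of $N$ symbols have joint entropy at most $N$, so those converses stop gaining after $N$ users.

We overcome both obstacles for *low-degree codes*. Their encoders are piecewise polynomial, with degree and number of pieces $q^{o(1)}$, over prime fields of growing order $q$. The class contains every uncoded or linear placement, and also non-linear placements that mix all symbols of all files. The demand degree may be arbitrarily large compared with the number of symbols per file. In this setting the results are as follows.

- *Exact tradeoff.* We determine the optimal load for all $K$, $N$ and $M$, and any number $L$ of requested polynomials per user. A linear placement is always optimal.
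- *Value of coded placement.* For $L=1$, coded placement helps only when $N=K$ and $M<1$. Otherwise the tradeoff of [1] is exactly optimal.
- *Cost of non-linearity.* For $L=1$, the saving of YMA over MAN, which [8] extended to linear functions, disappears entirely for polynomials.
- *Converse method.* We perturb one user's demand while the caches stay fixed. This shows that the code contains a linear index code with independent messages and uncoded side information, whatever the placement is.

We do not prove the converse for unrestricted encoders; see Remark 2.

### A. Paper Organization

Section II gives the model and the known results that we use. Section III states the main results. Sections IV and V prove achievability and the converse. Section VI concludes. Three lemmas are proved in the Appendices.

### B. Notation Convention

We write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$. The density of a subset of $\mathbb F_q^n$ is its size divided by $q^n$. The gradient $\nabla y$ is a row vector. For a tuple $g$, the Jacobian $\nabla g$ has the gradients of the entries as its rows. Spans and ranks of gradients are taken over the relevant field of fractions.

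## II. System Model and Related Results

### A. System Model

The library is a uniformly random $N\times B$ matrix $F$ over $\mathbb F_q$, with $q$ prime. Its rows are the files. Its columns $F_1,\dots,F_B$ are called *records*. Put $n=NB$. A $(B,m,r)$ code works as follows.

*Cache Placement Phase.* User $u\in[K]$ stores $Z_u=\phi_u(F)\in\mathbb F_q^m$.

*Delivery Phase.* A demand of degree $d$ is a family $f=(f_{u,l})_{u\in[K],\,l\in[L]}$ of polynomials in $N$ variables, each of degree at most $d$. User $u$ wants
$$W_u=\big(f_{u,l}(F_i):\ l\in[L],\ i\in[B]\big).$$
The server broadcasts $X=\psi_f(F)\in\mathbb F_q^r$. The demands of [8] are the case where $L=1$ and the polynomials are linear forms.

*Decoding.* User $u$ estimates $W_u$ by an arbitrary function of $(f,Z_u,X)$. An error occurs if any user is wrong.

*Low-degree codes.* A map has *piecewise degree at most* $\Delta$ if there are at most $\Delta$ polynomial maps of degree at most $\Delta$, called its pieces, such that it agrees with one of them at every input. The choice of piece may depend on the input in any way. A code has piecewise degree at most $\Delta$ if all its maps $\phi_u$ and $\psi_f$ do.

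*Objective.* A pair $(M,R)$ is *achievable* if for every $\epsilon>0$ there are $B$, $m\le(M+\epsilon)B$ and $r\le(R+\epsilon)B$ with the following property. For every $d\ge1$ there is a sequence of $(B,m,r)$ codes, over primes $q\to\infty$, of piecewise degree $q^{o(1)}$, whose largest error probability over demands of degree $d$ tends to zero. The placement may depend on $d$. For $M\in[0,N]$, let $R^\star(M)$ be the least $R$ such that $(M,R)$ is achievable.

### B. Review of Known Results

*The MAN scheme* [1]. Fix $t\in[0:K]$ and index $B=\binom Kt$ records by the $t$-subsets $T$ of $[K]$. User $u$ caches $F_T$ if $u\in T$. For every $(t+1)$-subset $S$ and every $l\in[L]$, the server sends
$$\sum_{u\in S}f_{u,l}(F_{S\setminus\{u\}}).\tag{1}$$
Each user in $S$ can compute all terms but its own, and so recovers its own. This use of MAN messages on function values appears in [8], [14], and it works for any functions.

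*Linear demands* [8]. For $L=1$ and linear demands, some messages in (1) are combinations of the others. The optimal load under uncoded placement, denoted $R_{\rm lin}(M)$, is the lower convex envelope of
$$\left(\frac{tN}{K},\ \frac{\binom K{t+1}-\binom{K-\min(K,N)}{t+1}}{\binom Kt}\right),\qquad t\in[0:K].\tag{2}$$

*Algebraic dependence* [19, Corollary 5 and Theorem 6]. Consider polynomials of degree at most $\Delta$ with transcendence degree $\rho$. If they are algebraically dependent, they satisfy a nonzero polynomial relation of degree at most $\Delta^\rho$. If the characteristic exceeds $\Delta^\rho$, their Jacobian has rank $\rho$. Appendix A derives the following consequence.

**Lemma 1.** Let $g=(g_1,\dots,g_S)$ and $y$ be polynomials on $\mathbb F_q^n$ of degree at most $\Delta$, where $q$ is prime, $\Delta\ge1$ and $\Delta^n<q$.

(a) Suppose $\nabla y$ lies in the row span of $\nabla g$. Then, outside a set of density at most $\Delta^{n+1}/q$, the value $y(F)$ lies in a list of at most $\Delta^n$ values determined by $g(F)$.

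(b) Suppose it does not. Then any set on which $y$ is a function of $g$ has density at most $(S+n+1)\Delta^{(n+1)(S+n)}/q$.

## III. Main Results and Discussion

For $t\in[0:K]$ put $s_t=L(K-t)$, and define the memory-load pairs
$$A_t=\Big(\frac{tN}{K},\ \frac{s_t}{t+1}\Big),\qquad C_t=\Big(\frac{t(N-s_t)}{K},\ s_t\Big).$$
Let $\mathcal P$ consist of $(0,N)$, all the $A_t$, and those $C_t$ with $s_t\le N$.

**Theorem 1 (Achievability).** Every point of $\mathcal P$ is achievable, with a linear placement and a polynomial delivery of degree at most the demand degree $d$.

For $\gamma>0$, let $\tau\ge0$ be the integer with $\gamma\tau<1\le\gamma(\tau+1)$. Define
$$c_t(\gamma)=\begin{cases}\gamma tN+\dfrac{s_t}{t+1},&t<\tau,\\[6pt] \gamma tN+(1-\gamma t)s_t,&t=\tau,\\[2pt] N,&t>\tau,\end{cases}\qquad\quad\Phi(\gamma)=\min_{t\in[0:K]}c_t(\gamma).$$

**Theorem 2 (Converse).** Fix $K,N,L,B,m,r$. Suppose that the inequality
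$$r+\gamma Km\ \ge\ B\,\Phi(\gamma)\tag{3}$$
fails for some $\gamma>0$. Then there is an integer $d\ge1$ with the following property. For every prime $q\ge d^d$, every $(B,m,r)$ code of piecewise degree at most $q^{1/d}$ errs with probability greater than $1/2$ on a uniformly random demand of degree $d$.

**Theorem 3 (Optimality).** For all $K,N,L$, the optimal load $R^\star(M)$ of low-degree codes, as defined in Section II-A, is the lower convex envelope of $\mathcal P$.

*Proof.* Theorem 1 and memory sharing over disjoint sets of records achieve the envelope.

By Theorem 2, every achievable pair satisfies $R+\gamma KM\ge\Phi(\gamma)$ for all $\gamma>0$. The three cases of $c_t(\gamma)$ are the values of $R+\gamma KM$ at $A_t$, $C_t$ and $(0,N)$. If $C_\tau$ is excluded from $\mathcal P$, then $s_\tau>N$, and so $c_\tau(\gamma)\ge N$. Hence $\Phi(\gamma)$ is at least the minimum of $R+\gamma KM$ over $\mathcal P$. Every segment of the envelope has negative slope, so each is obtained from some $\gamma>0$. ∎

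**Corollary 1 (Scalar demands).** Let $L=1$. If $N\ne K$, then $R^\star(M)$ is the lower convex envelope of
$$(0,N)\quad\text{and}\quad\Big(\frac{tN}K,\ \frac{K-t}{t+1}\Big),\quad t\in[0:K].$$
This is the tradeoff of [1], attained with uncoded placement. If $N=K$, the single point $(1/K,\,K-1)$ is added.

*Proof.* Let $a_t=\gamma tN+(K-t)/(t+1)$. When $\tau\le K$, we must bound $c_\tau$ below by the value of $R+\gamma KM$ at a listed point. Put $s=K-\tau$.

If $\tau\in\{0,K\}$, then $c_\tau=a_\tau$. If $s\ge N$, then $c_\tau\ge N$. Otherwise $\tau\ge1$ and $1\le s\le N-1$, and
$$c_\tau-a_{\tau-1}=\gamma(N-s-1)+\frac{1-\gamma\tau}{\tau}\big(s(\tau-1)-1\big).$$
This is nonnegative for $\tau\ge2$. For $\tau=1$ we have $N\ge K$ and $\gamma\ge1/2$. The difference is then $\gamma(N-K+1)-1$, which is nonnegative if $N>K$. In the remaining case $N=K$, we have $C_1=(1/K,K-1)$. ∎

**Corollary 2 (Cost of non-linearity).** If $L=1$, $K\ge N+2\ge4$ and $0<M\le N/K$, then $R^\star(M)>R_{\rm lin}(M)$.

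*Proof.* On this interval (2) gives $R_{\rm lin}(M)=N-(N+1)M/2$. By Corollary 1 it suffices to show that every $A_t$ lies strictly above this line.

Let $\pi_j=\binom{K-j}t/\binom Kt$ be the probability that a random $t$-set avoids $j$ given users. Then $(K-t)/(t+1)=\sum_{j=1}^K\pi_j$. The union bound gives $\pi_j\ge1-jt/K$, with strict inequality for $j=2$ when $t\ge2$. When $t\le1$ we have $\pi_{N+1}>0$. In both cases the sum exceeds $N-N(N+1)t/(2K)$. ∎

For example, with $K=4$, $N=2$ and $M=1/2$, linear demands can be served with load $5/4$, whereas $R^\star(1/2)=4/3$.

**Remark 1 (High-level ideas and earlier work).** Say that a user *resolves* a record if its cache and the broadcast together determine that record to first order. This notion replaces "caches the record", and it makes sense for coded placements.

Now perturb the function that one user wants at an unresolved record. The caches cannot react, so the broadcast must. Decoders that do not resolve the record cannot absorb every such perturbation. It follows that some direction in the broadcast space changes that one output and is invisible to every other user who does not resolve the record. There is one such direction for each missing output, even when more than $N$ outputs concern the same record. A dimension count then gives (3).

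Lower bounds obtained by differentiating a protocol in its inputs go back to Abelson [15] and to Luo and Tsitsiklis [16]. Here we also differentiate in the demand. Lemma 3 below is a formal analogue of classical results on linear superpositions [17], [18]. The final count extends the index coding arguments of [2], [3].

**Remark 2 (Scope).** Every map on $\mathbb F_q^n$ is polynomial of degree less than $nq$, whereas Theorem 2 covers degrees up to a small power of $q$. It does not cover unrestricted encoders or fields of small characteristic. The degree $d$ comes from a compactness argument, so it is not explicit, and it may depend on $B$. In particular, we make no claim for a fixed demand degree with $B\to\infty$, or for file retrieval.

**Remark 3 (Extension to real data).** Over the reals, smoothness can replace the degree restriction. The following is proved together with Theorem 2.

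**Theorem 4 (Smooth codes).** Let the library range over $\mathbb R^{N\times B}$, and let the caches be $C^\infty$ maps into $\mathbb R^m$. Suppose that for every real polynomial demand there is a $C^\infty$ broadcast map into $\mathbb R^r$ such that each $W_u$ is a function of $(Z_u,X)$. Then (3) holds for all $\gamma>0$.

Since (1) works over $\mathbb R$, the tradeoff of [1] is also optimal among smooth codes when $L=1$ and $N\ne K$.

## IV. Achievable Scheme in Theorem 1

The point $(0,N)$ is achieved by sending the library, and $A_t$ by (1). It remains to achieve $C_t$.

For $L=1$ and $N=K$ these points equal $(t^2/K,K-t)$. They were obtained for file retrieval by Tian and Chen [6], and for $t=1$ in [5]. We adapt the rank-metric placement idea of [6] to polynomial demands, using Roth's diagonal construction [20].

### A. Example

Let $K=N=2$ and $L=t=1$. Split the records into two blocks of $\beta$ records, one block for each user. If block 1 consists of the records $(y_i,z_i)$, user 1 caches
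$$y_1,\quad y_2+z_1,\quad\dots,\quad y_\beta+z_{\beta-1},\quad z_\beta.$$
User 2 does the same on block 2. The server sends each user's function on the other user's block.

Suppose user 2 wants the product $yz$. User 1 overhears $y_1z_1$ and finds $z_1$, then $y_2$, then $z_2$, and so on. Unless some $y_i$ is zero, user 1 recovers all of block 1 and can evaluate its own function there. The memory is $(\beta+1)/(2\beta)$ and the load is $1$.

### B. General Description

Fix $t$ with $s=s_t\le N$. Put $e=N-s$, and let $q$ be large. Split the library into $N\times\beta$ blocks $F^T$, one for each $t$-subset $T$ of users, so that $B=\beta\binom Kt$.

*Placement.* For an $N\times\beta$ matrix $Y$, let $H(Y)$ be the list of the $e(N+\beta-1)$ symbols
$$\sum_{a+i=k}a^{j}\,Y_{a,i},\qquad k\in[2:N+\beta],\quad j\in[0:e-1].$$
User $u$ caches $H(F^T)$ for every $T\ni u$.

Over any extension of $\mathbb F_q$, a nonzero $Y$ with $H(Y)=0$ has rank greater than $e$. Indeed, by the Vandermonde determinant, the first nonzero anti-diagonal of $Y$ has at least $e+1$ nonzero entries. Their rows and columns form a nonsingular triangular submatrix.

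*Delivery.* The users outside $T$ request $s$ polynomials. Choose a maximal subfamily with independent gradients. Add coordinate functions to obtain a tuple $g_T$ of exactly $s$ polynomials with independent gradients. The server sends the value of $g_T$ at every record of $F^T$. It also sends the $K$ symbols $\lambda(W_u)$, for a linear form $\lambda$ chosen below.

*Decoding.* We claim that the gradient of every symbol of $W_u$ is spanned by the gradients of $Z_u$ and of the transmitted values of the $g_T$. On a block with $u\notin T$, this holds by the choice of $g_T$.

On a block with $u\in T$, take a point $\omega$, over the algebraic closure, at which $\nabla g_T$ has rank $s$. Evaluate the Jacobian of $H(F^T)$ and of the values of $g_T$ at the block all of whose records equal $\omega$. A kernel vector is a matrix $Y$ with $H(Y)=0$ whose columns lie in the $e$-dimensional space $\ker\nabla g_T(\omega)$. Hence $Y=0$. The Jacobian therefore has full rank $N\beta$, which proves the claim.

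By Lemma 1(a), each user can confine $W_u$ to a list of at most $d^{nLB}$ candidates, except with probability $O(1/q)$. A uniformly random $\lambda$ separates $W_u$ from any given other candidate with probability $1-1/q$. So for each demand some fixed $\lambda$ gives error probability $O(1/q)$, with a constant depending only on $K,N,L,B,d$.

*Performance.* The memory is $\frac{te}K\cdot\frac{N+\beta-1}{\beta}$ and the load is $s+K/B$. As $\beta\to\infty$ this pair tends to $C_t$. ∎

## V. Converse in Theorems 2 and 4

### A. Example

The following example illustrates the argument. Let $K=B=4$, $N=2$ and $L=1$, and let user $u$ cache record $u$. Scheme (1) sends six symbols. For linear demands five suffice [8].

Suppose that no user resolves another user's record. For $i\ne u$, let the row vector $Q_{u,i}$ be the derivative of user $u$'s output at record $i$ with respect to $X$. For generic demands, Lemma 4 below gives vectors $b_{u,i}$ with $Q_{u,i}b_{u,i}=1$, such that every other product $Q_{u',i'}b_{u,i}$ vanishes unless $u'=i$.

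Take the six pairs with $u<i$, ordered by $u$. Their products form a triangular matrix with unit diagonal, so $r\ge6$. The three outputs at record 4 each count in full, although that record has only two symbols.

In general we must also handle coded caches, and records that become resolved through the broadcast.

### B. Reduction to Formal Codes

Let $\mathbb K$ be a field of characteristic zero. Let $x=(x_{a,i})_{a\in[N],\,i\in[B]}$ be variables, and let $x_i$ denote the $N$ variables of record $i$. Let $\mathbb E$ be the field of fractions of the power series ring $\mathbb K[[x]]$.

A *formal code* consists of series
$$Z_u\in\mathbb K[[x]]^m,\qquad X\in\mathbb K[[x]]^r,\qquad w_{u,l,i}\in\mathbb K[[x_i]]$$
with the two properties below. Here $V_u$ is the $\mathbb E$-span of the rows of $\nabla Z_u$ and $\nabla X$.

- **(D)** *Decodability.* We have $\nabla w_{u,l,i}\in V_u$ for all $u,l,i$.
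- **(G)** *Genericity.* The coefficients of all the $w_{u,l,i}$, each viewed as a series in $x_i$, are algebraically independent over the field $\mathbb K_0$ generated by the coefficients of $Z_1,\dots,Z_K$.

Property (G) expresses that the placement does not know the demand. The coefficients of $X$ are unconstrained.

**Lemma 2.** A formal code with parameters $(B,m,r)$ exists in each of the following cases.

(a) For every $d\ge1$ there are a prime $q\ge d^d$ and a $(B,m,r)$ code of piecewise degree at most $q^{1/d}$ that succeeds with probability at least $1/2$ on a uniformly random demand of degree $d$.

(b) The hypothesis of Theorem 4 holds.

The proof, in Appendix B, takes a limit of Taylor expansions. Case (a) is the negation of the conclusion of Theorem 2. So both theorems follow once we show that **every formal code satisfies (3)**. Fix a formal code for the rest of this section.

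### C. The Hidden Index Code

Define the set of users that *resolve* record $i$ by
$$T_i=\{u:\ \nabla x_{a,i}\in V_u\text{ for all }a\in[N]\},\qquad t_i=|T_i|.$$
The *targets* of user $u$ are the variables $x_{a,i}$ with $u\in T_i$ and the series $w_{u,l,i}$ with $u\notin T_i$.

Choose a basis of $V_u$ among the rows of $\nabla Z_u$ and $\nabla X$. Expand the gradient of each target $y$ in this basis, giving the unused rows coefficient zero:
$$\nabla y=P_{u,y}\nabla Z_u+Q_{u,y}\nabla X.\tag{4}$$
Let $P_u$ and $Q_u$ be the matrices with rows $P_{u,y}\in\mathbb E^m$ and $Q_{u,y}\in\mathbb E^r$.

The next lemma is proved in Appendix C.

**Lemma 3.** Let $z$ be a nonzero $\mathbb K$-linear form in $x$. Let $\theta_1,\dots,\theta_S\in\mathbb E^n$ satisfy $\nabla z\cdot\theta_j\ne0$, and let $\alpha_1,\dots,\alpha_S\in\mathbb E$. Then some power $z^\mu$, $\mu\ge0$, cannot be written as $\sum_j\alpha_j\kappa_j$ with $\kappa_j\in\mathbb E$ and $\nabla\kappa_j\cdot\theta_j=0$ for all $j$.

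It yields the main structural step.

**Lemma 4.** For every record $i$, user $u\notin T_i$ and $l\in[L]$, there is a vector $b_{u,l,i}\in\mathbb E^r$ such that

1. $Q_ub_{u,l,i}$ is the unit vector at the target $w_{u,l,i}$;
2. $Q_vb_{u,l,i}=0$ for every user $v\notin T_i\cup\{u\}$.

*Proof.* Write $w=w_{u,l,i}$. Consider all pairs $(v,y)$ where $v\notin T_i$ and $y$ is a target of $v$. If the required vector does not exist, linear algebra gives a relation
$$\sum_{(v,y)}\alpha_{v,y}Q_{v,y}=0,\qquad\alpha_{v,y}\in\mathbb E,\quad\alpha_{u,w}=1.\tag{5}$$
We show that this contradicts Lemma 3.

*Step 1: a linear form that these users do not determine.* For each $v\notin T_i$, the $\mathbb K$-linear forms in $x_i$ whose gradient lies in $V_v$ form a proper subspace. Since $\mathbb K$ is infinite, some linear form $z$ in $x_i$ avoids all these subspaces. For each $v\notin T_i$, choose $\theta_v\in\mathbb E^n$ that annihilates $V_v$ and has $\nabla z\cdot\theta_v\ne0$.

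*Step 2: perturbing the demand.* Fix $\mu\ge0$. In characteristic zero, a derivation can be prescribed arbitrarily on algebraically independent elements, and it extends to every larger field. By (G), there is thus a derivation $\delta$ of $\mathbb K$ that

- vanishes on $\mathbb K_0$;
- maps each coefficient of $w$ to the corresponding coefficient of $z^\mu$;
- kills the coefficients of all the other series $w_{u',l',i'}$.

Apply $\delta$ to series coefficient by coefficient, and extend it to $\mathbb E$. It commutes with the partial derivatives. Also $\delta Z_v=0$ for all $v$, $\delta w=z^\mu$, and $\delta y=0$ for every other target $y$.

*Step 3: differentiating the decoders.* For each pair $(v,y)$ put
$$\kappa_{v,y}=\delta y-Q_{v,y}\,\delta X.$$
We claim that $\nabla\kappa_{v,y}\in V_v$. Write (4) as $\nabla y=\sum_jp_j\nabla h_j$, where the $h_j$ are the entries of $(Z_v,X)$ whose gradients form the chosen basis. Number the variables $1,\dots,n$. Equality of the mixed partial derivatives of $y$ gives
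$$\sum_j\big(\partial_kp_j\,\partial_{k'}h_j-\partial_{k'}p_j\,\partial_kh_j\big)=0\qquad\text{for all }k,k'.$$
Let $\theta$ be any vector that annihilates $V_v$. Multiplying by the $k$-th entry of $\theta$ and summing over $k$ gives $\sum_j(\nabla p_j\cdot\theta)\nabla h_j=0$. The $\nabla h_j$ are independent, so $\nabla p_j\cdot\theta=0$. As $\theta$ was arbitrary, $\nabla p_j\in V_v$.

Since $\delta Z_v=0$, we have $\kappa_{v,y}=\delta y-\sum_jp_j\,\delta h_j$. Therefore
$$\nabla\kappa_{v,y}=\sum_j(\delta p_j)\nabla h_j-\sum_j(\delta h_j)\nabla p_j\in V_v,$$
as claimed.

*Step 4: eliminating the broadcast.* By (5), the terms containing $\delta X$ cancel in the following sum:
$$\sum_{(v,y)}\alpha_{v,y}\kappa_{v,y}=z^\mu.$$
By Step 3, $\nabla\kappa_{v,y}\cdot\theta_v=0$. The data $z$, $\theta_v$ and $\alpha_{v,y}$ do not depend on $\mu$, and $\mu$ was arbitrary. This contradicts Lemma 3. ∎

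### D. Counting Dimensions

Fix $\gamma>0$ and the corresponding $\tau$. Let $B_t$ be the number of records with $t_i=t$. Terms with $t>K$ are zero in all sums below.

For $t\le\tau$, let $U_t\subseteq\mathbb E^r$ be spanned by the vectors $b_{u,l,i}$ with $t_i\le t$. Put $U_{-1}=0$, $U=U_\tau$ and $\rho_t=\dim U_t-\dim U_{t-1}$. There are $s_tB_t$ such vectors with $t_i=t$, so
$$\rho_t\le s_tB_t.\tag{6}$$

*Multicast bound.* For every $t\le\tau$,
$$\sum_{j\le t}s_jB_j\ \le\ \sum_{u}\dim Q_uU_t\ \le\ \sum_{j\le t}(j+1)\rho_j.\tag{7}$$
The left inequality counts the unit vectors given by Lemma 4. For the right inequality, choose a basis of $U_t$ that has, for each $j\le t$, exactly $\rho_j$ vectors $b_{u,l,i}$ with $t_i=j$. By Lemma 4, such a vector has a nonzero image under at most $j+1$ of the matrices $Q_v$.

*Load bound.* Let $\Lambda=\{\theta\in\mathbb E^n:(\nabla X)\theta\in U\}$. Then $\dim\Lambda\ge n-r+\dim U$. Choose $\dim\Lambda$ of the $n$ coordinates such that the projection of $\Lambda$ onto them is bijective. Suppose that $\ell_i\in[0:N]$ of them belong to record $i$. Then
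$$r\ \ge\ \sum_{t\le\tau}\rho_t+\sum_i(N-\ell_i).\tag{8}$$

*Memory bound.* For user $u$, consider the space $G_u=\operatorname{im}P_u+Q_uU$, whose coordinates are indexed by the targets of $u$. Its dimension is at most $m+\dim Q_uU$.

Project $G_u$ onto the coordinates of the targets $x_{a,i}$. By (4), $G_u$ contains the vector $(\nabla y\cdot\theta)_y$ for every $\theta\in\Lambda$. The entry of this vector at $x_{a,i}$ is $\theta_{a,i}$. Hence the image of the projection has dimension at least $\sum_{i:\,u\in T_i}\ell_i$. The kernel contains the unit vectors $Q_ub_{u,l,i}$ with $u\notin T_i$ and $t_i\le\tau$.

Add the dimensions of image and kernel, sum over $u$, and use (7) with $t=\tau$. This gives
$$Km\ \ge\ \sum_it_i\ell_i+\sum_{t\le\tau}\big(s_tB_t-(t+1)\rho_t\big).\tag{9}$$

*Combining the bounds.* From (8) and (9),
$$r+\gamma Km\ \ge\ \sum_i\big(N-\ell_i+\gamma t_i\ell_i\big)+\sum_{t\le\tau}\Big(\gamma s_tB_t+\big(1-\gamma(t+1)\big)\rho_t\Big).\tag{10}$$

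Since $0\le\ell_i\le N$, the $i$-th term of the first sum is at least $\gamma t_iN$ if $t_i\le\tau$, and at least $N$ otherwise.

For $t<\tau$, the weights $\eta_t=\frac1{t+1}-\gamma$ are positive and decreasing. Summation by parts and (7) give
$$\sum_{t<\tau}\eta_t(t+1)\rho_t\ \ge\ \sum_{t<\tau}\eta_ts_tB_t.$$
So the terms with $t<\tau$ in the second sum of (10) total at least $\sum_{t<\tau}s_tB_t/(t+1)$.

For $t=\tau$, the coefficient $1-\gamma(\tau+1)$ is nonpositive. By (6), that term is at least $(1-\gamma\tau)s_\tau B_\tau$.

Altogether,
$$r+\gamma Km\ \ge\ \sum_{t=0}^KB_t\,c_t(\gamma)\ \ge\ B\,\Phi(\gamma).$$
This proves Theorems 2 and 4. ∎

## VI. Conclusions

We determined the load-memory tradeoff of cache-aided retrieval of polynomials of unbounded degree, for low-degree codes over large prime fields. The result holds for all numbers of users, files and requested functions. For scalar demands the original MAN tradeoff is optimal, apart from one additional corner point when $N=K$. Within this class, the other known improvements on MAN therefore depend on special structure in the demands.

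Three questions remain open: whether the converse holds for unrestricted encoders, whether it holds in small characteristic, and what the tradeoff is for a fixed demand degree, such as two.

## Appendix A: Proof of Lemma 1

Choose a subtuple $h$ of $g$ whose gradients form a basis of the row span of $\nabla g$.

(a) By the results of [19] quoted in Section II-B, $h$ is algebraically independent, and $A(h,y)=0$ for some nonzero polynomial $A$ of degree at most $\Delta^n$. The polynomial $A$ has positive degree in its last variable. Its leading coefficient in that variable, evaluated at $h$, is a nonzero polynomial of degree at most $\Delta^{n+1}$. By the Schwartz–Zippel lemma, this vanishes on a set of density at most $\Delta^{n+1}/q$. Elsewhere, $y(F)$ is one of the at most $\Delta^n$ roots of $A(h(F),\cdot)$.

(b) Complete the gradients of $(h,y)$ to a basis using the gradients of a tuple $x'$ of coordinates. Then $(h,x')$ has $n-1$ entries. Apply (a) to each $g_j$ over $h$, and to each coordinate over $(h,y,x')$. The exceptional sets have total density at most $(S+n)\Delta^{n+1}/q$.

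Outside them, $h(F)$ leaves at most $\Delta^{nS}$ values of $g(F)$. On the given set, each of these determines $y(F)$. The value of $(h,y,x')$ then leaves at most $\Delta^{n^2}$ values of $F$. So the set has at most $q^{n-1}\Delta^{n(S+n)}$ non-exceptional points, and the bound follows. ∎

## Appendix B: Proof of Lemma 2

Introduce variables $\zeta$ for the coefficients of the series $Z_u$, and variables $\xi$ for those of the series $w_{u,l,i}$. Enumerate all integer polynomials in these countably many variables as $\Pi_1,\Pi_2,\dots$. Let $\mathcal Q_d$ consist of those among the first $d$ that have degree at most $d$ and involve only $\xi$-coefficients of order less than $\lfloor d/B\rfloor$. Every $\Pi_j$ belongs to $\mathcal Q_d$ for all large $d$.

For each large $d$ we construct series $Z_u,X,w_{u,l,i}$ over a field $\mathbb K_d$ with two properties.

- **(i)** For each $u$ there is an integer $k\ge0$ such that some $k\times k$ minor of $\nabla(Z_u,X)$ has nonzero constant term, and all $(k+1)\times(k+1)$ minors of every $\nabla(Z_u,X,w_{u,l,i})$ vanish.
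- **(ii)** If $\Pi\in\mathcal Q_d$ and $\Pi(\zeta,\cdot)$ is not the zero polynomial, then $\Pi(\zeta,\xi)\ne0$. Here $\zeta$ and $\xi$ denote the actual coefficients.

We use an interpolation fact. Let $\sigma=\lfloor d/B\rfloor$. At $B$ distinct points, the Taylor coefficients of order less than $\sigma$ of a polynomial of degree at most $d$ can be prescribed freely. To see this, take affine functions $\lambda_j$ that vanish at point $j$ but not at point $i$. Multiplying $\prod_{j\ne i}\lambda_j^\sigma$ by a suitable polynomial of degree less than $\sigma$ gives any such coefficients at point $i$, and zero at the other points.

*Case (a).* Let $\mathbb K_d=\mathbb F_q$ and $\Delta=q^{1/d}\ge d$. For every constant $c$, we have $\Delta^c/q\to0$ as $d\to\infty$.

For each encoder, fix a rule that assigns to every input a piece agreeing with the encoder there. Given $f$, the *label* of a library is its tuple of $K+1$ pieces. There are at most $\Delta^{K+1}$ labels.

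Draw $F$ and $f$ uniformly and independently. Let $Z_u$ and $X$ be the Taylor expansions at $F$ of the pieces in its label, and let $w_{u,l,i}=f_{u,l}(F_i+x_i)$. Each of the following events has probability $o(1)$.

1. Decoding succeeds, but for this label some demanded symbol has its gradient outside the span of the gradients of that user's cache and broadcast pieces. For each $f$, apply Lemma 1(b) to the correctly decoded libraries with such a label, and sum over the labels.
2. For some label and user, a chosen nonzero minor of largest size of the Jacobian of those pieces vanishes at $F$. By Schwartz–Zippel, this has probability at most $Kn\Delta^{K+2}/q$.
3. Two records of $F$ coincide. This has probability at most $B^2/q$.
4. The records are distinct and (ii) fails. The coefficients $\zeta$ depend only on $F$. Given $F$, the relevant coefficients $\xi$ are independent and uniform, by the interpolation fact. So this has probability at most $d^2/q$.

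Decoding succeeds with probability at least $1/2$. Hence for large $d$ some successful pair $(F,f)$ avoids all four events. It satisfies (i) and (ii).

*Case (b).* Let $\mathbb K_d=\mathbb R$. The Taylor coefficients of the caches at all rational points generate a countable field. Choose a demand of degree $d$ whose coefficients are algebraically independent over this field.

There is a nonempty open set on which every map $(Z_u,X)$ has constant rank. By the constant rank theorem, the tangent spaces of its fibres there are the kernels of its Jacobian. Each demanded symbol of user $u$ is constant on these fibres, so adding its gradient does not raise the rank.

Take Taylor series at a rational point of this open set that has distinct records. Then (i) holds. By the interpolation fact, the coefficients $\xi$ of order less than $\sigma$ are linearly independent rational linear forms in the coefficients of the demand. They are therefore algebraically independent over $\mathbb Q(\zeta)$, which gives (ii).

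*Passing to the limit.* Let $\mathbb K$ be the ultraproduct of the fields $\mathbb K_d$ along a nonprincipal ultrafilter. It has characteristic zero in both cases. Form the limiting series coefficient by coefficient. This operation commutes with sums, products and partial derivatives.

There are finitely many choices of the integers $k$ and the minors in (i), so one choice occurs on a set in the ultrafilter. Thus (i) holds for the limiting series, and it implies (D).

If (G) failed, clearing denominators would give an integer polynomial $\Pi$ with $\Pi(\zeta,\cdot)\ne0$ and $\Pi(\zeta,\xi)=0$ in $\mathbb K$. The same would then hold in $\mathbb K_d$ for infinitely many $d$, contradicting (ii). ∎

## Appendix C: Proof of Lemma 3

We use a standard finiteness argument for rings of differential operators. After a linear change of variables, $z$ is the first of the $n$ variables. Scale each $\theta_j$ so that its first entry is $1$, and discard the indices with $\alpha_j=0$.

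Let $\mathcal D$ be the ring of operators on $\mathbb E$ generated by $\partial_2,\dots,\partial_n$ and by multiplication by elements of $\mathbb E$. When $\mathcal D$ is filtered by order, its associated graded ring is a finitely generated commutative $\mathbb E$-algebra. Hence $\mathcal D$ is left Noetherian [21, Chapter 1]. Also $\partial_1D-D\partial_1\in\mathcal D$ for every $D\in\mathcal D$.

Let $Y_j$ be the set of elements $\alpha_j\kappa$ with $\nabla\kappa\cdot\theta_j=0$. Every $y\in Y_j$ satisfies $\partial_1y=D_jy$, where
$$D_j=\frac{\nabla\alpha_j\cdot\theta_j}{\alpha_j}-\sum_{k=2}^n\theta_{j,k}\,\partial_k\ \in\ \mathcal D.$$
Define $D_{j,0}=1$ and
$$D_{j,k+1}=(\partial_1D_{j,k}-D_{j,k}\partial_1)+D_{j,k}D_j\ \in\ \mathcal D.$$
By induction, $\partial_1^ky=D_{j,k}y$ for all $y\in Y_j$ and $k\ge0$.

Consider the tuples $(D_{j,k})_j$, for $k=0,1,\dots$. They lie in a free left $\mathcal D$-module of finite rank, which is Noetherian. So there are $\nu\ge1$ and $E_0,\dots,E_{\nu-1}\in\mathcal D$ with
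$$D_{j,\nu}=\sum_{k<\nu}E_kD_{j,k}\qquad\text{for all }j.$$
The operator
$$\Gamma=\partial_1^\nu-\sum_{k<\nu}E_k\,\partial_1^k$$
therefore kills every $Y_j$, and hence their sum.

Suppose this sum contained $1,z,\dots,z^\nu$. On polynomials in $z$ with integer coefficients, $E_k$ acts as multiplication by $E_k(1)$, because $\partial_2,\dots,\partial_n$ kill $z$. The equations $\Gamma z^k=0$, for $k=0,\dots,\nu-1$, give successively $E_k(1)=0$. Then $\Gamma z^\nu=\nu!\ne0$, a contradiction. ∎
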